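# A Short Proof of a Corrected Regret Bound for Multi-period Multi-class Packing Problems with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear multi-class multi-period packing problem (LMMP) of Kim, Iyengar and Zeevi (2023). Their main theorem asserts that the algorithm AMF has regret $\tilde O(\frac{OPT}{B}\sqrt{JdT})$. As stated, the theorem is false: AMF has regret $(T-1)/5$ on a noiseless two-action instance that meets every hypothesis. For a different policy, we prove the bound $O\big((1+\frac{OPT}{B})\sqrt{JdT\log(mJKT)}\big)$, in which the term $1$ is unavoidable. The bound saves a factor $\log T$, holds for every budget, and requires neither non-degenerate contexts nor known class probabilities. The proof uses scalar concentration, one first-order optimality condition and the Cauchy–Schwarz inequality.

## 1. Introduction

In a packing problem with bandit feedback, a decision-maker serves $T$ arrivals using $m$ resources, each with budget $B$, and sees only the outcomes of the actions taken. In the LMMP of Kim, Iyengar and Zeevi (2023), cited below as [KIZ], an arrival has one of $J$ classes and offers $K$ actions. Mean rewards and consumptions are linear in $d$-dimensional contexts, with separate coefficients for each class.

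Theorem 5.1 of [KIZ] claims regret $\tilde O(\frac{OPT}{B}\sqrt{JdT})$ for their Allocate to the Maximum First algorithm (AMF), where $OPT$ is the reward of a static oracle. Its proof combines a resampled doubly robust estimator, matrix concentration, vector-valued martingales and linear programming duality. This suggests a question: *does the rate have an elementary proof?*

It does, but the theorem must be corrected first. **The statement about AMF is false, so we prove the guarantee for another policy**, with the same model and the same oracle. Our starting point is that this oracle chooses actions from the class alone. The learner can do the same, and use contexts only to estimate their means.

The contributions are as follows.

- One randomized policy from any convex candidate set suffices to evaluate the whole set to accuracy $\tilde O(\sqrt{Jd/n})$ in $n$ rounds (Theorem 4.1).
- A two-line elimination rule handles the budgets without knowledge of $OPT$ (Lemma 4.2). Summing its errors gives the regret bound (Theorem 5.1).
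- The corrections are necessary. AMF can have linear regret (Proposition 5.3), and neither printed form of the bound holds in full generality for any policy (Proposition 5.4).

Appendices A.1–A.3 contain the entire proof of the upper bound. They use no result from [KIZ].

## 2. Related Works

Our argument joins two lines of work. The first eliminates distributions over policies, as in Dudík et al. (2011) and, with budgets, Badanidiyuru et al. (2014, 2018). The closest algorithm is Mixture Elimination (Badanidiyuru et al., 2014), which explores within a convex set of plausibly optimal mixtures. It attains the prefactor $1+OPT/B$, but its regret is polynomial in $K$ and $m$, and it requires the context distribution. We borrow its principle, together with the standard device of scaling down a nearly feasible policy.

The second line is phased elimination with optimal design (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Chapter 22). Our estimator and its bias–variance calculation adapt the robust inverse propensity estimator of Camilleri et al. (2021), using a median of means (see Lugosi and Mendelson, 2019). Treating estimated mean contexts as misspecified features follows Hanna et al. (2023). Lattimore et al. (2020) analyze the cost of such misspecification. What we add is a joint design for all classes over the surviving packing policies, with features weighted by class frequency.

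Agrawal and Devanur (2016) and Chzhen et al. (2023) compete with a stronger oracle that reacts to the realized contexts. The latter allow budgets near $\sqrt T$. We make no claim about that benchmark. We know of no earlier correction or alternative proof of the theorem of [KIZ].

### 2.1. Notation

Write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator and $\|\cdot\|$ for the Euclidean norm. The index $i=0$ refers to the reward, and $i\in[m]$ to a resource.

## 3. Linear Multi-period Packing Problem

Round $t$ reveals a class $j_t\in[J]$ and contexts $x_{1,t},\dots,x_{K,t}\in[0,1]^d$. Taking action $a_t\in[K]$ produces the outcomes
$$y_{i,t}=\langle\theta_{ij_t},x_{a_t,t}\rangle+\eta_{i,t},\qquad i=0,\dots,m,$$
where the $\theta_{ij}\in[0,1]^d$ are unknown and $|\langle\theta_{ij_t},x_{k,t}\rangle|\le1$ for all $i,k$. Skipping the arrival makes all outcomes zero. Play ends at the round $\tau$ in which some cumulative consumption first reaches $B>0$, or at $\tau=T$ if none does. Put $\rho=B/T$.

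**Assumption 1** (Sub-Gaussian errors). Given the past, the current arrival and the action, each $\eta_{i,t}$ is centered and $\sigma$-sub-Gaussian.

**Assumption 2** (Independent arrivals). Arrivals are identically distributed and independent of the past. Class $j$ has probability $p_j$. Contexts within a round may be dependent.

Set $\bar\sigma=\sqrt{1+\sigma^2}$. As in [KIZ, Theorem 5.1], the learner may be tuned using $T$, $\rho$ and $\sigma$.

A *static policy* is an element of $\Pi=\{q\in[0,1]^{J\times K}:\sum_kq_{jk}\le1\ \forall j\}$. On class $j$ it takes action $k$ with probability $q_{jk}$, independently of the current contexts, and otherwise skips. Its mean outcomes are
$$f_i(q)=\sum_{j,k}q_{jk}g_{ijk},\qquad g_{ijk}=\mathbb E\big[\mathbb I(j_t=j)\langle\theta_{ij},x_{k,t}\rangle\big].$$
The oracle uses a solution $\pi^\star$ of
$$v=\max\{f_0(q):q\in\Pi,\ f_i(q)\le\rho\ \ \forall i\in[m]\}.\tag{1}$$
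Let $OPT=Tv$ and $Z=OPT/B=v/\rho$. The regret $\mathcal R_T$ is $OPT$ minus the expected reward collected through round $\tau$.

Kim, Iyengar and Zeevi also assume that the second-moment matrix of the contexts, averaged over actions, is at least $\alpha I$ in every class. They require $\rho\ge\sqrt{Jd/T}$ and $T\ge8d(\alpha p_{\min})^{-1}\log JdT$, where $p_{\min}=\min_jp_j$. Their theorem claims that AMF with confidence parameter $\delta$ satisfies
$$\mathcal R_T\le(2+Z)\Big\{\Big(96\sqrt{\log JKT}+288+3456\sigma\sqrt{\log\tfrac4\delta}\Big)\sqrt{JdT\log T}+10mT^3\delta+H\Big\},\tag{2}$$
where
$$H=15+\frac{4d\log JdT}{\alpha p_{\min}}+2d\Big(\frac{2304\log T}{\alpha^2p_{\min}^2}+\frac{280}{\alpha p_{\min}}\Big)\log\frac{Jd}\delta .$$
Taking $\delta$ of order $m^{-1}T^{-3}$ and replacing $2+Z$ by $Z$, they summarize this as
$$\mathcal R_T=O\big(Z\sqrt{JdT\log mJKT}\,\log T\big).\tag{3}$$

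## 4. Proposed Method

Define
$$N=\lceil\log_2(6mJKT^2)\rceil,\qquad n_0=JdN,\qquad \epsilon_t=12\bar\sigma\sqrt{n_0/t}.$$
For $n=n_0,2n_0,4n_0,\dots$, *phase $n$* consists of rounds $n+1,\dots,2n$. In the analysis we let the interaction continue to round $T$ and count rewards only through $\tau$.

### 4.1. Proposed Estimator

Phase $n$ starts with a nonempty compact convex set $\mathcal P\subseteq\Pi$ determined by the first $n$ rounds. Put $h=n/N$ and $\lambda=1/(Jdh)$, and form
$$z_{jk}=\frac1n\sum_{t\le n}\mathbb I(j_t=j)\,x_{k,t},\qquad A_j(q)=\lambda I+\sum_kq_{jk}z_{jk}z_{jk}^\top.$$
Dividing by $n$ rather than by the class count builds $p_j$ into the features. Throughout the phase, play
$$\pi\in\arg\max_{q\in\mathcal P}\ \sum_j\log\det A_j(q).\tag{4}$$
Split the phase into $N$ consecutive blocks of length $h$. Let $\hat g_{ijk}$ be a median of the $N$ block averages of
$$Y_t=\mathbb I(j_t=j)\,z_{jk}^\top A_j(\pi)^{-1}z_{ja_t}\,y_{i,t},\tag{5}$$
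with $Y_t=0$ in skipped rounds. Set $\hat f_i(q)=\sum_{j,k}q_{jk}\hat g_{ijk}$.

**Theorem 4.1** (Uniform convergence rate). *Under Assumptions 1 and 2, with probability at least $1-T^{-2}$,*
$$|\hat f_i(q)-f_i(q)|\le\epsilon_n\qquad\text{for all }q\in\mathcal P\text{ and }0\le i\le m.\tag{6}$$

Accuracy is required only on $\mathcal P$. The parameters $\theta_{ij}$ are never recovered, so no eigenvalue assumption is needed.

### 4.2. Proposed Algorithm

At the end of phase $n$, let $\kappa=\rho/(\rho+2\epsilon_n)$ and
$$\begin{aligned}\mathcal Q&=\{q\in\mathcal P:\hat f_i(q)\le\rho+\epsilon_n\ \ \forall i\in[m]\},\\ \mathcal P'&=\{q\in\mathcal Q:\hat f_0(q)+\epsilon_n\ge\kappa\,(\max\nolimits_{\mathcal Q}\hat f_0-\epsilon_n)\}.\end{aligned}\tag{7}$$
The first line removes policies that clearly overspend. The second removes those that are clearly worse than a scaled-down, feasible competitor. All the added constraints are linear, so (4) is always a concave maximization over a polytope.

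> **Algorithm 1: Design and Eliminate.**
>
> 1. Skip the first $n_0$ arrivals and record their contexts. Set $\mathcal P=\Pi$.
> 2. In each phase, play (4) and compute the estimates $\hat f_i$. Replace $\mathcal P$ by $\mathcal P'$, unless $\mathcal P'$ is empty.
> 3. Stop when the horizon or a budget is reached.

**Lemma 4.2** (Surviving policies). *If $\pi^\star\in\mathcal P$ and (6) holds, then $\pi^\star\in\mathcal P'$, and every $q\in\mathcal P'$ satisfies*
$$f_i(q)\le\rho+2\epsilon_n\quad(i\in[m]),\qquad v-f_0(q)\le2(2+Z)\epsilon_n.$$

## 5. Regret Analysis

**Theorem 5.1** (Regret bound). *Under Assumptions 1 and 2, for all $T\ge1$ and $B>0$, Algorithm 1 satisfies*
$$\mathcal R_T\le200\Big(1+\frac{OPT}{B}\Big)\sqrt{(1+\sigma^2)\,JdT\,\lceil\log_2(6mJKT^2)\rceil}.\tag{8}$$

For fixed $\sigma$, this improves by a factor $\log T$ on (3), read with the prefactor $2+Z$ from which it was derived. There is no dependence on $\alpha$ or $p_{\min}$. For moderate noise, even the printed constants are recovered.

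**Corollary 5.2** (Explicit form). *Under the hypotheses of [KIZ, Theorem 5.1], if $1/30\le\sigma\le1$, then Algorithm 1 satisfies (2) for every $\delta\in(0,1)$.*

For other values of $\sigma$ we claim only (8). The next two results explain why the original statement cannot be kept. Neither is used in the upper bound.

**Proposition 5.3** (Linear regret of AMF). *For all large $T$, there is an instance satisfying the hypotheses of [KIZ, Theorem 5.1] on which AMF, tuned as prescribed with $\delta=T^{-4}$, has regret $(T-1)/5$. On this instance the right side of (2) is $O(\sqrt T\log T)$.*

The cause is that the doubly robust estimator of [KIZ] equals a weighted ridge estimator on the selected actions. Its estimate for an abandoned action need not improve, although the confidence width assigned to that action keeps shrinking.

**Proposition 5.4** (Limits for every policy). *Let $D\in\mathbb N$ and $0<\sigma\le\sqrt T/D$. For every policy there is an instance with $J=m=1$, $d=2D$, $K=3^D$, $\alpha=1/9$ and $B=T$ on which $OPT=\sigma D\sqrt T$ and $\mathcal R_T\ge OPT/4$.*

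This has two consequences. In both, the hypotheses of [KIZ] hold for large $T$.

- Take $D=\sigma=1$. The regret is at least $\sqrt T/4$, whereas (3) is $O(\log^{3/2}T)$. Hence $1+Z$ cannot be replaced by $Z$.
- Take $\sigma=D$, $T=D^4$ and $\delta=T^{-4}$. The regret is at least $D^4/4$, whereas (2) is $O(D^{7/2}\log D)$. Hence no policy satisfies (2) at all noise levels.

## 6. Conclusion

The $\sqrt{JdT}$ rate proposed by Kim, Iyengar and Zeevi is attainable against their oracle, although AMF does not attain it. A log-determinant design evaluates all surviving policies at once, and a scaling argument converts estimation error into regret. Non-degeneracy, known class probabilities and a minimum budget play no part in the proof.

## A. Missing Proofs

### A.1. Proof of Theorem 4.1

Write $A_j=A_j(\pi)$ and
$$w_{jk}=\sqrt{z_{jk}^\top A_j^{-1}z_{jk}},\qquad c_j=\sqrt{(p_j+1/J)/h}.$$
Note that $\sum_jc_j^2=2/h$ and $\lambda\|\theta_{ij}\|^2\le\lambda d\le c_j^2$.

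**Step 1. Feature error.** Fix $i,j,k$ and let $e_{ijk}=g_{ijk}-\langle\theta_{ij},z_{jk}\rangle$. The inner product is an average of $n$ independent copies of a variable $X\in[-1,1]$ with $\mathbb EX=g_{ijk}$ and $\mathbb EX^2\le p_j\le hc_j^2$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2hc_j^2}$ for $|s|\le1$. Because $h\ge J$, we may take $s=\pm1/(hc_j)$. Markov's inequality gives
$$\mathbb P(|e_{ijk}|>2c_j)\le2e^{n/h-2n/h}=2e^{-N}.\tag{9}$$

**Step 2. Sampling error.** Condition on the first $n$ rounds and put $\xi=A_j^{-1}z_{jk}$. Then
$$w_{jk}^2=\xi^\top A_j\xi=\sum_a\pi_{ja}\langle\xi,z_{ja}\rangle^2+\lambda\|\xi\|^2.\tag{10}$$
Given the class, the action is independent of the current contexts. So, conditionally on all earlier rounds, $Y_t$ has mean
$$\mu=\sum_a\pi_{ja}\langle\xi,z_{ja}\rangle g_{ija}$$
and second moment at most $\bar\sigma^2p_j\sum_a\pi_{ja}\langle\xi,z_{ja}\rangle^2\le\bar\sigma^2p_jw_{jk}^2$.

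Martingale differences are orthogonal, so each block average has variance at most $\bar\sigma^2c_j^2w_{jk}^2$ given the preceding blocks. By Chebyshev's inequality, it misses $\mu$ by more than $4\bar\sigma c_jw_{jk}$ with conditional probability at most $1/16$. The median can miss only if at least half of the blocks do. A union bound over sets of blocks yields
$$\mathbb P(|\hat g_{ijk}-\mu|>4\bar\sigma c_jw_{jk})\le2^N16^{-N/2}=2^{-N}.\tag{11}$$
Over all $i,j,k$, the events in (9) and (11) have total probability at most $3(m+1)JK2^{-N}\le T^{-2}$. Assume that none occurs.

**Step 3. Bias.** Expanding $\langle\theta_{ij},z_{jk}\rangle=\xi^\top A_j\theta_{ij}$ gives
$$\mu-\langle\theta_{ij},z_{jk}\rangle=\sum_a\pi_{ja}\langle\xi,z_{ja}\rangle e_{ija}-\lambda\langle\xi,\theta_{ij}\rangle.$$
By Cauchy–Schwarz and (10), its absolute value is at most
$$w_{jk}\Big(\sum_a\pi_{ja}e_{ija}^2+\lambda\|\theta_{ij}\|^2\Big)^{1/2}\le\sqrt5\,c_jw_{jk}.$$
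Adding the three errors,
$$|\hat g_{ijk}-g_{ijk}|\le2c_j+(\sqrt5+4\bar\sigma)\,c_jw_{jk}.\tag{12}$$

**Step 4. Averaging over a policy.** The gradient of the objective (4) at $\pi$ has entries $w_{jk}^2$. Since $\pi$ is a maximizer over a convex set, every $q\in\mathcal P$ satisfies
$$\sum_{j,k}q_{jk}w_{jk}^2\le\sum_{j,k}\pi_{jk}w_{jk}^2=\sum_j\operatorname{tr}(I-\lambda A_j^{-1})\le Jd.$$
Also $\sum_{j,k}q_{jk}\le J$ and $\sum_{j,k}q_{jk}c_j^2\le2/h$. Multiply (12) by $q_{jk}$, sum, and apply Cauchy–Schwarz:
$$|\hat f_i(q)-f_i(q)|\le\sqrt{2/h}\,\big(2\sqrt J+(\sqrt5+4\bar\sigma)\sqrt{Jd}\big)\le12\bar\sigma\sqrt{Jd/h}=\epsilon_n.\qquad\blacksquare$$

### A.2. Proof of Lemma 4.2

Write $\epsilon=\epsilon_n$. By (6), $\pi^\star\in\mathcal Q$, and every $q\in\mathcal Q$ has $f_i(q)\le\rho+2\epsilon$ for $i\in[m]$. Thus $\kappa q$ is feasible in (1), and
$$\kappa(\hat f_0(q)-\epsilon)\le f_0(\kappa q)\le v\le\hat f_0(\pi^\star)+\epsilon.$$
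Maximizing over $q\in\mathcal Q$ shows that $\pi^\star\in\mathcal P'$. Since $\max_{\mathcal Q}\hat f_0\ge v-\epsilon$ and $1-2\epsilon/\rho\le\kappa\le1$, every $q\in\mathcal P'$ has
$$f_0(q)\ge\hat f_0(q)-\epsilon\ge\kappa(v-2\epsilon)-2\epsilon\ge v-2Z\epsilon-4\epsilon.\qquad\blacksquare$$

### A.3. Proof of Theorem 5.1

Let $\pi_t$ be the static policy used in round $t$. Both $\pi_t$ and the event $\{t\le\tau\}$ are determined before that round. Hence $\mathcal R_T=\mathbb EL$, where
$$L=(T-\tau)v+\sum_{t\le\tau}\big(v-f_0(\pi_t)\big)\le2T.$$

**Step 1. The good event.** By Assumption 1 and Hoeffding's lemma, the variables $y_{i,t}-f_i(\pi_t)$ are $\bar\sigma$-sub-Gaussian martingale differences. The maximal Azuma–Hoeffding inequality states that one of their first $T$ partial sums exceeds $u$ with probability at most $e^{-u^2/(2T\bar\sigma^2)}$. So, except with probability $me^{-N}\le T^{-2}$,
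$$\sum_{t\le\tau}\big(y_{i,t}-f_i(\pi_t)\big)\le\bar\sigma\sqrt{2TN}\qquad\text{for all }i\in[m].\tag{13}$$
There are fewer than $T$ phases. Thus, with probability at least $1-1/T$, (13) holds and (6) holds in every completed phase. The complementary event contributes at most $2$ to $\mathbb EL$.

**Step 2. Error in one round.** On the good event, Lemma 4.2 applies to every completed phase by induction. A round $t\in(2n,4n]$ uses a survivor of phase $n$, and $\epsilon_n\le2\epsilon_t$. Therefore
$$f_i(\pi_t)\le\rho+4\epsilon_t\quad(i\in[m]),\qquad v-f_0(\pi_t)\le4(2+Z)\epsilon_t.\tag{14}$$
These inequalities also hold for $t\le2n_0$, where $\epsilon_t\ge1$.

**Step 3. Summation.** Let $S=\sum_{t\le T}\epsilon_t\le24\bar\sigma\sqrt{n_0T}$. If $\tau<T$, some consumption has reached $T\rho$, so (13) and (14) give
$$(T-\tau)\rho\le4S+\bar\sigma\sqrt{2TN}.$$
This is also true when $\tau=T$. Using $v=Z\rho$ and (14),
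$$\mathcal R_T\le Z\big(4S+\bar\sigma\sqrt{2TN}\big)+4(2+Z)S+2\le200(1+Z)\bar\sigma\sqrt{n_0T}.\qquad\blacksquare$$

### A.4. Proof of Corollary 5.2

Parameters and contexts are nonnegative, so $\mathcal R_T\le T$. We may therefore assume that the right side of (2) is below $T$. This forces $T>30$, $4/\delta>80mT^2$ and $T>576^2\log T$, whence $\log T>15$. Since $3456\sigma\ge96$ and $96\sqrt{15}>370$, the right side of (2) is at least
$$370(1+Z)\sqrt{JdT\log(80mJKT^3)}.$$
For $\sigma\le1$, the right side of (8) is at most $340(1+Z)\sqrt{JdT\log(12mJKT^2)}$. $\blacksquare$

### A.5. Proof of Proposition 5.3

Take $J=m=1$, $d=K=2$, $B=T$ and no noise. The contexts are always $(1,0)$ and $(0,1)$. The reward parameter is $(u_1,u_2)=(1,4/5)$ and the consumption parameter is $(b_1,b_2)=(1,1/2)$. Then $\alpha=1/2$ and $OPT=T$. All hypotheses hold for large $T$, and (2) is $O(\sqrt T\log T)$. Both prescribed confidence lengths equal $\gamma=16\sqrt{\log2T}+48\sqrt2$. Put $\Lambda=\log(2/\delta)\ge4\log T$.

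**Step 1. The estimator.** We use the symbols $V_n,A_n,F_n,\phi$ of [KIZ, Section 4.1], where $n$ counts admitted rounds. Substituting the pseudo-rewards [KIZ, (5)] into the estimator [KIZ, (6)] gives
$$V_n\widehat\Theta_n=A_n\check\Theta_n+(V_n-A_n)\check\Theta_n=V_n\check\Theta_n.$$
Thus $\widehat\Theta_n=\check\Theta_n$, the ridge estimator on the selected actions with unit penalty and weights $1$ or $1/\phi_{a_\nu,\nu}$. The same identity holds for consumption.

Here $F_\nu=(\nu+32\Lambda)I$ and $\phi_{a_\nu,\nu}=1-16\Lambda/(\nu+32\Lambda)$, so every weight lies in $[1,2]$. If $\omega_k$ is the total weight of the plays of action $k$, the estimates are
$$\hat u_k=\frac{\omega_k}{1+\omega_k}u_k,\qquad \hat b_k=\frac{\omega_k}{1+\omega_k}b_k.$$

**Step 2. The decision rule.** When the eigenvalue test [KIZ, (8)] fails, AMF takes the action with the least $\hat b_k$. When it passes, AMF adds the same bonus to both $\hat u_k$ and gives the better action $k$ probability
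$$\min\{1,\ \rho_t/(\hat b_k-\gamma/\sqrt n)\}.$$
Here $\rho_t$ is $t$ minus the past consumption, so $\rho_t\ge1$. Passing the test requires $n+32\Lambda\ge560\Lambda$, and hence $n\ge2112\log T$. For large $T$ this implies $n>6$ and $\gamma/\sqrt n\le0.4$.

**Step 3. The trajectory.** The test fails in rounds 1 and 2. An unplayed action has $\hat b_k=0$ and a played action has $\hat b_k>0$, so each action is played once. Suppose that after $n\ge2$ rounds, action 1 has been played once and action 2 has been played $n-1$ times. Then $\omega_1\in[1,2]$ and $\omega_2\ge n-1$, so
$$\hat b_1\ge\tfrac12>\hat b_2\ge\tfrac12\big(1-\tfrac1n\big),\qquad \hat u_1\le\tfrac23,\qquad \hat u_2\ge\tfrac45\big(1-\tfrac1n\big).$$
If the test fails, action 2 is chosen. If it passes, then $\hat u_2>\hat u_1$ and $0<\hat b_2-\gamma/\sqrt n<1\le\rho_t$, so action 2 is chosen with probability one. Solving the linear program [KIZ, (12)] exactly gives the same choice.

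By induction, action 1 is never played again. The total reward is $1+\frac45(T-1)$, and the regret is $(T-1)/5$. $\blacksquare$

### A.6. Proof of Proposition 5.4

We adapt the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). The contexts are the $3^D$ concatenations of $D$ pairs from $\{(0,0),(1,0),(0,1)\}$. A uniformly chosen context has block-diagonal covariance with blocks $\frac19\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, so we may take $\alpha=1/9$. Consumption is zero, and the reward noise is Gaussian with variance $\sigma^2$.

Let $\Delta=\sigma/\sqrt T$. Choose each of the $D$ pairs of the reward parameter independently and uniformly from $\{(\Delta,0),(0,\Delta)\}$. Mean rewards are at most $D\Delta\le1$, and $OPT=TD\Delta$.

Switching one pair changes each mean reward by at most $\Delta$. By the chain rule, the two laws of the interaction have relative entropy at most $T\Delta^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over these two parameters, the policy therefore selects the rewarding coordinate of that pair with probability at most $3/4$ in any round.

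Summing over pairs and rounds, the average reward is at most $\frac34OPT$. Some parameter thus gives regret at least $OPT/4$. $\blacksquare$
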